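# Send the Activation or Download the Layer: The Limits of Federated Learning on Resource-constrained Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Split learning lets clients train a classification layer that is too large for them to hold, but it reveals their activations to the server. Quantizing or privatizing the activations appears to remove this drawback. This paper shows that, in the worst case, it cannot. For a softmax layer with $C$ classes and $d$ inputs, we prove that any protocol reaching a small constant excess loss with polynomially many examples must either reveal $\tilde\Omega(d)$ bits about an example or let a client receive or hold $\tilde\Omega(Cd)$ bits. Both thresholds are tight up to logarithmic factors, and the result allows arbitrary interaction, compression and gradient correction. We also determine the price of small clients under local differential privacy. If each client downloads $Cd/r$ bits, with $r\le d^{1/6}$, then $\exp(\tilde\Theta(r))$ clients are necessary and sufficient. The upper bound is attained by a bias-corrected form of sampled softmax.

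## 1 Introduction

Federated learning (FL) keeps data on the clients and sends the model to them (McMahan et al., 2017). This becomes impractical when there are millions of classes, because the last layer alone exceeds what a client can handle. Split learning (SL) leaves that layer on the server and sends it the activations instead (Thapa et al., 2020). The server then sees every example's representation in full.

FedLite (Wang et al., 2022a) seeks the advantages of both. The large layer stays on the server, clients send product-quantized activations, and a gradient correction compensates for the quantization. Its authors report compression by up to $490\times$ and suggest adding differential privacy for formal protection.

**Limitations of existing guarantees.** The analysis of FedLite leaves an error floor proportional to the squared quantization error. Later methods remove the floor by sending repeated corrections for the same example, which eventually gives the server an accurate activation. Methods that send each client a few classes use biased gradients. It has been unclear whether a better algorithm could avoid all these defects. *Can a large classification layer be trained when no client receives the layer and the server receives no activation?*

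**Contributions.** We answer this question for the convex problem of training the last layer. Let $c$ be the number of bits a client downloads, $B$ the number of examples it holds, and $\ell$ the number of bits it leaks about each example.

- We prove that every protocol needs $\exp(\tilde\Omega(\Gamma^{1/6}))$ examples, where $\Gamma=\min\{d/\ell,\ Cd/(c+Bd)\}$ (cf. Section 4.1). Thus one can save on the uplink or on the downlink, but a polynomial sample size rules out saving more than logarithmic factors on both.
- We apply this bound to FedLite's quantizer. In the worst case, no processing of its messages removes the error floor with polynomially many examples.
- We propose a corrected sampled softmax. Each client downloads about a $1/r$ fraction of the classes and returns one private bit, and $C^{O(r)}$ clients suffice (cf. Section 4.2).
- We prove that this exponential dependence on $r$ is optimal among all locally private protocols, up to logarithmic factors in the exponent (cf. Section 4.3).

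The lower bounds are asymptotic and worst-case, and the hard distributions are not exactly realizable by a softmax model. They do not contradict good performance on benchmarks. They concern total download rather than memory, and do not cover cryptographic protocols or trusted aggregators.

## 2 Background and Related Works

**Training the Classification Layer.** An example is a pair $(z,y)$, where the activation $z$ lies in the unit ball of $\mathbb R^d$ and $y$ is one of $C\ge d\ge2$ labels. A matrix $W$ with rows $w_k$ defines $p_W(k\mid z)\propto e^{w_k\cdot z}$. Let $\mathcal W_R$ be the set of matrices whose rows have norm at most $R$. The loss of a predictor $p$ under a distribution $P$ is $F_P(p)=\mathbb E_P[-\log p(y\mid z)]$.

A protocol *learns to accuracy $\alpha$* if, for every $P$, with probability at least $2/3$ the server outputs a predictor $\hat p$ with
$$F_P(\hat p)\le\min_{W\in\mathcal W_R}F_P(p_W)+\alpha .$$
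The predictor need not be a softmax model. Tildes hide powers of $\log C$.

**Protocols.** Each of $n$ clients holds $B$ independent examples from $P$ and observes only its own link to the server. All parties have unlimited computation, private coins, and a free shared random string. On each link the shared string and the transcript so far determine who speaks next. The server sends single bits, the client sends messages from a countable set, and the number of messages is bounded. The server may interleave the links arbitrarily. The *download* $c$ is the largest number of server bits on one link.

**Leakage.** Fix the shared string and all but one of a client's examples. For a complete transcript $\tau$ of its link, let $\phi_\tau(\xi)$ be the product of the conditional probabilities of the client's messages when the remaining example is $\xi$. A deterministic server strategy is consistent with a set $\mathcal T$ of transcripts, and $\sum_{\tau\in\mathcal T}\phi_\tau(\xi)=1$. The *leakage* is at most $\ell$ if, for all these choices,
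$$\sum_{\tau\in\mathcal T}\bar\phi_\tau\le2^\ell,\qquad\text{where }\bar\phi_\tau=\sup_\xi\phi_\tau(\xi).\tag{1}$$
This is maximal leakage (Issa et al., 2020), measured per example. It holds if the client uploads at most $\ell$ bits. It also holds with $\ell=\varepsilon\log_2e$ under $\varepsilon$-local differential privacy (LDP), which requires $\phi_\tau(\xi)\le e^\varepsilon\phi_\tau(\xi')$.

**Large Models on Small Clients.** Federated sampled softmax (Waghmare et al., 2022) sends each client a subset of the classes, and its gradient is biased. AQ-SGD (Wang et al., 2022b) and Clapping (Kong et al., 2025) converge with compressed activations by applying error feedback to reused examples. Our lower bound shows that a large cumulative leakage is unavoidable for such methods.

**Locally Private Learning.** The closest lower bounds concern non-interactive protocols (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Dagan and Feldman use moment matching to show that certain convex linear models need $\exp(\Omega(d^{0.16}))$ samples. In our terms these results assume $c=0$, and that bound becomes void once $\ell$ exceeds a small power of $d$. Theorem 4.1 allows full interaction, with $c$ nearly the size of the model and $\ell$ nearly the size of an example.

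**Communication Complexity.** Andoni et al. (2006) prove an asymmetric communication bound for near-neighbor search at constant error. We need exponentially small advantage, since the server pools evidence from many clients. Lemma B.1 is a quantitative form of the Gaussian inequality of Chakrabarti and Regev (2012); see also Vidick (2012). We prove it by an entropy argument and then tensorize it. Lemma D.1 adapts the density-restoring argument used by Göös et al. (2017) from coordinates to subspaces.

**Polynomial Approximation.** Our hard instance uses a dual polynomial for OR in the style of Špalek (2008) and Bun et al. (2018). Our gradient correction uses the smoothed Good–Toulmin estimator of Orlitsky et al. (2016), applied to a problem of the kind studied in lossy population recovery (Moitra and Saks, 2013).

## 3 Baselines: SplitFed and Federated SGD

Take $R=4\sqrt d$, which allows weights of constant size, and let $\alpha$ be constant. Two familiar protocols then learn from $\mathrm{poly}(C)$ examples.

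1. **SplitFed.** A client sends its label and its activation, rounded to $O(\log C)$ bits per coordinate. The server takes a projected stochastic gradient step.
2. **Federated SGD.** A client downloads the rounded layer, computes a random entry of its gradient, and returns a one-bit private estimate of it.

Table 1 compares them with our results.

| Protocol | Download | Leakage | Examples |
|---|---|---|---|
| SplitFed | $0$ | $\tilde O(d)$ | $\mathrm{poly}(C)$ |
| Federated SGD | $\tilde O(Cd)$ | $\le1$ | $\mathrm{poly}(C)$ |
| Corrected sampled softmax (Theorem 4.2) | $\tilde O(Cd/r)$ | $\le1$ | $C^{O(r)}$ |
| Any (Theorem 4.3) | $\le Cd/r$ | $O(1)$ | $\ge\exp(\tilde\Omega(r))$ |
| Any (Theorem 4.1) | $\le Cd/r$ | $\le d/r$ | $\ge\exp(\tilde\Omega(r^{1/6}))$ |

*Table 1: Training the last layer with $B=1$. Rows three and four assume $2\le r\le d^{1/6}$. Row five assumes $r\le d$.*

## 4 Main Results

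**Overview.** The softmax normalizer depends on whether *any* class has a large logit. We construct activations that are weakly aligned with $j$ random classes, so that the normalizer distinguishes $j=0$ from $j\ge1$. Two distributions of $j$ on $\{0,\dots,r^2\}$ can agree in their first $r$ moments and still give noticeably different mass to zero. They lead to different optimal predictors.

A protocol that tells them apart must in effect examine $r$ alignments jointly. Each alignment is almost invisible unless most of the activation meets most of the relevant class vector. The advantage per example is therefore exponentially small in $r$.

### 4.1 Forward Pass: Compressed Activations Do Not Suffice

**Theorem 4.1 (Activation or layer).** *There are absolute constants $\alpha_0,\kappa>0$ with the following property. Let $R\ge4\sqrt d$. Every protocol with download $c$ and leakage $\ell\ge1$ that learns to accuracy $\alpha_0$ satisfies*
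$$nB\ \ge\ \kappa\exp\!\left(\frac{\kappa\,\Gamma^{1/6}}{\log C}\right),\qquad\Gamma=\min\left\{\frac d\ell,\ \frac{Cd}{c+Bd}\right\}.$$

The proof is in Appendices A and B. For large $C$, it follows that $nB\le\mathrm{poly}(C)$ forces
$$\ell\ge d/\log^{13}C\qquad\text{or}\qquad c+Bd\ge Cd/\log^{13}C .$$
The baselines of Section 3 attain these thresholds up to logarithmic factors.

**Consequence for FedLite.** Consider training the last layer with clients that each participate once. FedLite divides an activation into $q$ subvectors and fits $G$ codebooks of $L$ centroids to the batch. The codebooks occupy $64dGL/q$ bits.

Fix all examples but one. Their codewords are determined by the codebooks, given a fixed tie-breaking rule. The upload is therefore determined by the codebooks and by the codewords and label of the remaining example. Counting these possibilities gives
$$\ell\le64dGL/q+q\log_2L+\log_2C .$$
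Returning $B$ activation gradients costs $c=64Bd$.

For example, take $C=d^2$, $B\le d$, $q=\sqrt d$, and constant $G,L$. Then $\exp(\tilde\Omega(d^{1/12}))$ examples are needed to reach a constant excess loss, whatever the server does with the messages.

### 4.2 Backward Pass: Correcting the Sampled Softmax Gradient

Entry $(k,i)$ of the gradient is $\mathbb E[(p_W(k\mid z)-\mathbf 1\{y=k\})z_i]$. The difficulty is to estimate $p_W(k\mid z)$ from a few rows.

Add independent standard Gumbel noise to the logits. Then $p_W(k\mid z)$ is the probability that no class beats class $k$. A client counts the winners in a random subset of classes and extrapolates. For an integer $r\ge2$ and a parameter $t>0$, define
$$g(j)=(1-r)^j\,\Pr[\mathrm{Poisson}(t)\ge j].\tag{2}$$
Each iteration uses one example from a fresh client and has four steps.

1. **Class Sampling.** The shared string selects a uniform entry $(k,i)$. It also selects a set $T$ containing each class other than $k$ independently with probability $1/r$.
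2. **Download.** If $|T|$ is below a cutoff, the server sends the rounded rows indexed by $T\cup\{k\}$. Otherwise it sends nothing.
3. **Client Correction.** The client adds Gumbel noise to the available logits and counts the number $J$ of classes in $T$ that beat $k$. It sets $Y=(g(J)-\mathbf 1\{y=k\})z_i$, replacing $g(J)$ by zero if nothing was sent. It returns a sign $o$ with mean $Y\tanh(\varepsilon/2)/V$, where $V=e^{rt}+1$.
4. **Server Update.** The server takes a projected gradient step on $\mathcal W_R$. Its gradient estimate equals $CdVo/\tanh(\varepsilon/2)$ in entry $(k,i)$ and zero elsewhere.

The output is the average iterate.

### 4.3 Convergence Analysis and Optimality

**Theorem 4.2 (Convergence).** *Let $R\ge1$, $\alpha,\varepsilon\in(0,1]$ and $\Lambda=\log(CdR/\alpha)$. For each integer $r\ge2$, the protocol above, with suitable parameters, is $\varepsilon$-LDP and learns to accuracy $\alpha$ with*
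$$c=O\big((C/r+r\Lambda)\,d\Lambda\big),\qquad n=e^{O(r\Lambda)}/\varepsilon^2 .$$

Sending whole rows is only one way to use the downlink. The next theorem shows that no sketch, distilled model or interactive search does substantially better.

**Theorem 4.3 (The price of a small download).** *Under the assumptions of Theorem 4.1,*
$$nB\ \ge\ \kappa\,2^{-\ell}\exp\!\left(\kappa\min\left\{\frac{Cd}{(c+Bd)\log^6C},\ \frac{d^{1/6}}{\log C}\right\}\right).$$

The proofs are in Appendices C and D.

**Corollary 4.4.** *Let $R=4\sqrt d$ and $B=1$. Let $n^*(c)$ be the least number of clients for which a $1$-LDP protocol with download $c$ learns to accuracy $\alpha_0$. For large $C$ and $1\le Cd/c\le d^{1/6}$,*
$$\Omega\!\left(\frac{Cd}{c\log^6C}\right)-O(1)\ \le\ \log n^*(c)\ \le\ O\!\left(\frac{Cd}{c}\log^2C\right).$$

*Proof.* The lower bound is Theorem 4.3 with $\ell=2$, since $c\ge d$. For the upper bound, apply Theorem 4.2 with $r$ a large constant multiple of $(Cd/c)\Lambda$. Then $r^2\Lambda=o(C)$, so the download is at most $c$. ∎

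## 5 Conclusion

We asked whether a large classification layer can be trained by clients that neither receive it nor disclose their activations. In the worst case this takes superpolynomially many examples, even though the objective is convex and the accuracy is constant. Under local privacy, the number of clients is exponential in the ratio of layer size to download, and a corrected sampled softmax attains this rate. Two questions remain: the best exponent in Theorem 4.1, and the behavior of $n^*(c)$ when $Cd/c$ exceeds $d^{1/6}$.

## Appendix A: The Hard Instance

Both lower bounds use an integer $r\ge2$ satisfying
$$r\log C\le\kappa d^{1/6}.\tag{3}$$
The constant $\kappa$ is chosen last and sufficiently small, so (3) also makes $d$ as large as needed. If the value of $r$ prescribed in a proof is below $2$, the theorem follows from $nB\ge1$.

Put $N=r^2$, $\eta=1/(100r)$, $D=d-1$ and $m=\lfloor(C-1)/2\rfloor$. Write $\gamma_v=\mathcal N(0,vI_D)$ and $\gamma=\gamma_1$. Let $\delta_u$ be the point mass at $u$, with $\delta=\delta_0$. Products of measures on $\mathbb R^D$ denote convolutions.

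### A.1 Preliminaries

**Weights.** Let $\mathcal J=\{0,1,4,\dots,r^2\}\cup\{2,3\}$. For $j\in\mathcal J$, let $\psi(j)$ be proportional to $\prod_{l\in\mathcal J\setminus\{j\}}(j-l)^{-1}$, normalized by $\psi(0)=1$. These are divided-difference weights, so they annihilate every polynomial of degree at most $r+1$.

For $j\ne0$ we have $|\psi(j)|=\prod_{l\in\mathcal J\setminus\{0,j\}}l/|j-l|$. Hence
$$|\psi(i^2)|=\frac{2(r!)^2}{(r-i)!(r+i)!}\cdot\frac6{|i^2-2||i^2-3|}\le\frac{12}{|i^2-2||i^2-3|},$$
and $|\psi(2)|,|\psi(3)|\le3\prod_{i\ge2}(1-3/i^2)^{-1}$. Thus, for an absolute constant $K_0$,
$$\sum_j(1+j)|\psi(j)|\le K_0.\tag{4}$$

**Class vectors.** Let $\lambda=\log(K_1m)$, where $K_1\ge4$ is a constant fixed below, and let $\rho=\lambda/\sqrt D$. We have $\log C\le\lambda\le2\log C$.

Draw $A\in\mathbb R^{D\times m}$ with independent columns $a_k\sim\gamma$. Call $A$ *good* if
$$\|A\|_{\rm op}\le4\sqrt m,\qquad|a_k\cdot a_l-D\mathbf 1\{k=l\}|\le K\sqrt{D\lambda}\quad\text{for all }k,l .$$
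For a suitable absolute $K$, the Gaussian operator norm bound and Bernstein's inequality show that $A$ is good with probability at least $1/2$.

**Activations.** Let $\nu_k=(\delta_{\rho a_k}+\delta_{-\rho a_k})/2$ and $\nu_S=\prod_{k\in S}\nu_k$. Define
$$\mu_j=\mathbb E_{|S|=j}[\nu_S\gamma],\qquad\Psi=\sum_j\psi(j)\mu_j,\qquad\bar\mu=\sum_j|\psi(j)|\mu_j ,$$
where $S\subseteq[m]$ is uniform. The forward differences in $j$ satisfy
$$\Delta^t\mu_j=\mathbb E_{S,T}\Big[\nu_S\,\gamma\prod_{k\in T}(\nu_k-\delta)\Big],\tag{5}$$
where $S,T$ are uniform disjoint sets of sizes $j,t$.

Map $x\in\mathbb R^D$ to the activation $z(x)=(\bar x/(2\sqrt D),1)/\sqrt2$. Here $\bar x=x$ if $\|x\|\le2\sqrt D$, and $\bar x=0$ otherwise.

**Reference layer.** Let $W_A$ give logit $\log m$ to a class labeled $0$, and logits $\pm a_k\cdot\bar x/\sqrt D$ to $2m$ further classes. A remaining class, if there is one, gets logit zero. For good $A$ we have $\|a_k\|^2\le2D$. So $W_A\in\mathcal W_R$, even after the logit of class $0$ is shifted by at most one. Put $\pi(x)=p_{W_A}(0\mid z(x))$.

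### A.2 Two Distributions with Different Optimal Predictors

**Lemma A.1.** *There are absolute constants $\theta,\alpha_0\in(0,1)$ and a probability measure $Q$, independent of $A$, with the following property. For every good $A$ there are distributions $P_\pm$ of $(x,y)$ such that:*

1. *$P_+-P_-$ is $2\theta\Psi$ on label $0$ and zero on other labels;*
2. *no predictor of $y$ from $z(x)$ has excess loss at most $\alpha_0$ under both;*
3. *$P_\pm\le e^dQ$.*

*Proof.* Each $\mu_j$ is a mixture of laws $\mathcal N(u,I)$ with $u=\rho\sum_{k\in S}s_ka_k$ and $s_k=\pm1$. Goodness and (3) give
$$\big|a_k\cdot u/\sqrt D-\lambda s_k\mathbf 1\{k\in S\}\big|\le KN\lambda^{3/2}/\sqrt D\le1 .$$
They also give $\|u\|^2\le2N\lambda^2\le D/4$.

Under $\mathcal N(u,I)$, each $a_k\cdot x/\sqrt D$ is Gaussian with variance at most $2$. Summing the exponential moments, and allowing for truncation and the spare class, yields
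$$\int\pi^{-1}d\mu_j\le4+2e^2+e^2K_1j\le19+8K_1j.\tag{6}$$
Jensen's inequality gives $\int\pi\,d\mu_0\ge1/19$.

For $j\ge1$, Chebyshev's inequality shows that one untruncated logit is at least $\lambda-1-\frac12\log K_1$, except with probability $8/\log^2K_1$. Truncation has probability at most $e^{-D/8}$. Hence, for a large enough $K_1$,
$$\int\pi\,d\mu_j\le\frac e{\sqrt{K_1}}+\frac8{\log^2K_1}+e^{-D/8}\le\frac1{40K_0}.$$
It follows that $\int\pi\,d\Psi\ge1/19-1/40>1/40$.

Set $\theta=1/(K_0(19+8K_1))$. By (4) and (6), the measure $\theta\pi(x)^{-1}\bar\mu(dx)$ has mass at most one. Add a multiple of $\gamma$ to obtain a probability measure $\mu$. Let $P_0$ draw $x\sim\mu$ and $y\sim p_{W_A}(\cdot\mid z(x))$. Define $P_\pm$ by adding $\pm\theta\Psi$ on label $0$. These are distributions, because $P_0$ dominates $\theta\bar\mu$ on that label and $\Psi$ has total mass zero. This proves part 1.

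Since $p_{W_A}$ is the true conditional law under $P_0=(P_++P_-)/2$, it minimizes $F_{P_+}+F_{P_-}$ over all predictors. Now shift the logit of class $0$ in $W_A$. The derivative of $F_{P_\pm}$ at zero shift is $\pm\theta\int\pi\,d\Psi$, and the second derivative is always at most $1/4$. With $g_0=\theta/40$, a shift of $\mp4g_0$ decreases $F_{P_\pm}$ by at least $2g_0^2$. The two excess losses of any predictor therefore sum to at least $4g_0^2$. Part 2 follows with $\alpha_0=g_0^2$.

Finally, $P_\pm\le2P_0$ and $\pi^{-1}\le e^{4\sqrt D}$. Also $\mathcal N(u,I)\le2^{D/2}e^{\|u\|^2/2}\gamma_2\le e^{D/2}\gamma_2$. By (3), part 3 holds when $Q$ draws $x\sim\gamma_2$ and a uniform label. ∎

### A.3 Reduction to One Example

For every good $A$, the outputs of a learner under $P_+$ and $P_-$ are at total variation distance at least $1/3$. Change the distribution of the $nB$ examples one at a time.

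In one such step, condition on $A$, the shared string, all other examples, and all coins except those of the client concerned. The rest of the system is then a deterministic strategy on this client's link, with some transcript set $\mathcal T$. For a signed measure $\sigma$, define the seminorm
$$\|\sigma\|_{\mathcal T}=\sum_{\tau\in\mathcal T}\bar\phi_\tau\Big|\int f_\tau\,d\sigma\Big|,\qquad f_\tau(x)=\phi_\tau(z(x),0)/\bar\phi_\tau\in[0,1],$$
omitting transcripts with $\bar\phi_\tau=0$. The step changes the output law by at most $\theta\|\Psi\|_{\mathcal T}$. Averaging over everything we conditioned on, some step satisfies
$$\mathbb E\big[\mathbf 1_{\rm good}\|\Psi\|_{\mathcal T}\big]\ge\frac1{6nB}.\tag{7}$$

The next lemma lets us study tests chosen independently of $A$.

**Lemma A.2.** *For every nonnegative function $Y(A,f)$,*
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{\tau\in\mathcal T}\bar\phi_\tau Y(A,f_\tau)\Big]\le2^{c+\ell}e^{Bd}\sup_{f:\mathbb R^D\to[0,1]}\mathbb E\big[\mathbf 1_{\rm good}Y(A,f)\big].$$

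*Proof.* Extend the sum to all transcripts. By Lemma A.1(3), we may replace the law of the client's other examples by $Q^{\otimes(B-1)}$ at the cost of a factor $e^{Bd}$. The pairs $(\bar\phi_\tau,f_\tau)$ are then independent of $A$. Every transcript is consistent with one of the $2^c$ strategies that send a predetermined bit string. By (1), the sum of $\bar\phi_\tau$ over all transcripts is at most $2^{c+\ell}$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Preliminaries

**Lemma B.1.** *Let $f:\mathbb R^D\to[0,1]$ and $\Phi(v)=\int f(x+v)\,d\gamma(x)$. Let $s>0$, $0<b\le D/16$ and $\epsilon=7s^2(sD+\sqrt{bD})$. Then*
$$\Pr_{a\sim\gamma}\Big[\tfrac12\big(\Phi(sa)+\Phi(-sa)\big)<(1-\epsilon)\Phi(0)-3e^{-b}\Big]\le3e^{-b}.$$

*Proof.* We may assume $\epsilon<1$ and $\Phi(0)>3e^{-b}$. By the chi-square tail bound, the shell
$$\mathcal S=\big\{x:\ \big|\|x\|^2-D\big|\le4\sqrt{bD}\big\}$$
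has measure at least $1-2e^{-b}$. On it, $\|x\|^2\le2D$. Put $Z=\int_{\mathcal S}f\,d\gamma\ge\Phi(0)-2e^{-b}\ge e^{-b}$.

Suppose the claim fails. The exceptional vectors in $\mathcal S$ then form a symmetric set $E$ with $\gamma(E)\ge e^{-b}$. Draw $x$ with density $f\mathbf 1_{\mathcal S}/Z$ relative to $\gamma$. Independently draw $a$ from $\gamma$ conditioned on $E$. The convex function $H(t)=\log\mathbb Ee^{t\,x\cdot a}$ has $H(0)=H'(0)=0$, so $H\ge0$.

Fix $t\in(0,s]$ and tilt the law of $(x,a)$ by $e^{t\,x\cdot a-H(t)}$. Under this law, $H''(t)=\mathrm{Var}(x\cdot a)$. Its Lebesgue density is at most
$$(2\pi e)^{-D}\exp\big(2tD+2b+4\sqrt{bD}\big),$$
which bounds its differential entropy $\mathsf h(x,a)$ from below.

Let $w=\sqrt t(x+a)+g$, with $g\sim\gamma$ independent. Given $w$, the vectors $x$ and $a$ are independent, because the cross term in the Gaussian likelihood cancels the tilt. Also $I(w;x,a)\le t\,\mathbb E\|x+a\|^2/2\le4tD$. Therefore
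$$\mathsf h(x\mid w)+\mathsf h(a\mid w)\ge D\log(2\pi e)-U,\qquad U=6sD+5\sqrt{bD}.$$
Let $\Sigma_x,\Sigma_a$ be the conditional covariances. Gaussians maximize entropy for a given covariance, so $\mathbb E\log\det(\Sigma_x\Sigma_a)\ge-2U$. The eigenvalues of $\Sigma_x\Sigma_a$ are positive, and $v\ge1+\log v$. Hence
$$H''(t)\ge\mathbb E\,\mathrm{Var}(x\cdot a\mid w)\ge\mathbb E\,\mathrm{tr}(\Sigma_x\Sigma_a)\ge D+\mathbb E\log\det(\Sigma_x\Sigma_a)\ge D-2U .$$
Thus $H(s)\ge s^2(D/2-U)$.

Now $\Phi(sa)=\int f(x)e^{s\,x\cdot a-s^2\|a\|^2/2}d\gamma(x)$. Its average over $E$ is at least
$$Z\exp\big(H(s)-s^2(D/2+2\sqrt{bD})\big)\ge Ze^{-\epsilon}\ge(1-\epsilon)\Phi(0)-2e^{-b}.$$
Since $E$ is symmetric, this contradicts its definition. ∎

### B.2 Main Proof

Take $r=\lfloor\kappa\Gamma^{1/6}/\log C\rfloor$, which satisfies (3). Set
$$b=\frac D{10^7r^4\lambda^4},\qquad\zeta=3e^{-b},\qquad p_0=\exp\Big(-\frac{bm}{1600r^2}\Big).$$
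Since $(r\lambda)^6\le64\kappa^6\Gamma$, we have
$$b\ge K'r^2\ell,\qquad\log(1/p_0)\ge K'(c+Bd),\tag{8}$$
where $K'\to\infty$ as $\kappa\to0$.

**Step 1: decomposition.** Newton's formula with remainder is
$$\mu_j=\sum_{i<r}\binom ji\Delta^i\mu_0+\sum_{l=0}^{j-r}\binom{j-1-l}{r-1}\Delta^r\mu_l .$$
The weights $\psi$ annihilate the first sum, and the coefficients in the second add up to $\binom jr$. So $\Psi$ is a linear combination of the measures $\Delta^r\mu_l$, with total absolute weight at most $K_0\binom Nr\le K_0(er)^r$.

To generate $T$ in (5), choose uniform disjoint groups $G_1,\dots,G_r$ outside $S$, each of size $m'=\lfloor m/(2r)\rfloor$. Then take one uniform element from each group. Put
$$\sigma_i=\frac1{m'}\sum_{k\in G_i}\nu_k-(1-\eta)\delta ,$$
a signed measure of total mass $\eta$. Then $\Delta^r\mu_l$ is the average, over $S$ and the groups, of
$$\nu_S\gamma\prod_{i=1}^r(\sigma_i-\eta\delta)=\sum_{I\subseteq[r]}(-\eta)^{r-|I|}\sigma_I,\qquad\sigma_I:=\nu_S\gamma\prod_{i\in I}\sigma_i.\tag{9}$$
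Fix $S$ and the groups. We show that $\sigma_I$ acts almost like a positive measure on any fixed test.

**Step 2: one factor.** Define $T_if(y)=\int f(y+x)\,d(\sigma_i\gamma_{1/r})(x)$. We claim that, for fixed $y$ and $f:\mathbb R^D\to[0,1]$,
$$\Pr\big[T_if(y)<-\zeta\big]\le p_0,\tag{10}$$
where the probability is over the columns in $G_i$.

Apply Lemma B.1 to $x\mapsto f(y+x/\sqrt r)$ with $s=\rho\sqrt r$. By (3) and the choice of $b$,
$$\epsilon=7\lambda^3r^{3/2}/\sqrt D+7\lambda^2r\sqrt{b/D}\le\eta/2 .$$
Suppose at most an $\eta/2$ fraction of the columns in $G_i$ are exceptional. Since $\Phi\ge0$, the average of $\frac12(\Phi(sa_k)+\Phi(-sa_k))$ over $G_i$ is then at least $(1-\eta)\Phi(0)-\zeta$. This says $T_if(y)\ge-\zeta$.

The columns are independent, so the remaining event has probability at most $2^{m'}\zeta^{\eta m'/2}\le e^{-b\eta m'/4}\le p_0$. This proves (10).

**Step 3: many factors.** Relabel so that $I=\{1,\dots,v\}$. Let $f_0(y)=\int f(y+x)\,d(\nu_S\gamma_{1-v/r})(x)$, so that $\int f\,d\sigma_I=T_v\cdots T_1f_0(0)$.

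Let $f_i$ and $e_i$ be the positive and negative parts of $T_if_{i-1}$. Both take values in $[0,1]$, and
$$T_v\cdots T_1f_0=f_v-\sum_{i=1}^vT_v\cdots T_{i+1}e_i .$$
Hence $(\int f\,d\sigma_I)_-\le\sum_i\int e_i\,d\omega_i$, where $\omega_i=\prod_{i<j\le v}(|\sigma_j|\gamma_{1/r})$ is a positive measure of mass at most $2^r$.

Neither $\omega_i$ nor $f_{i-1}$ depends on the columns in $G_i$. Condition on all other columns and apply (10) at each $y$. This gives $\mathbb E\int(e_i-\zeta)_+\,d\omega_i\le2^rp_0$. Consequently
$$\Big(\int f\,d\sigma_I\Big)_-\le r2^r\zeta+Y(A,f),\qquad Y\ge0,\quad\mathbb E\,Y(A,f)\le r2^rp_0.\tag{11}$$

**Step 4: summing over transcripts.** We have $\sum_{\tau\in\mathcal T}\bar\phi_\tau f_\tau=1$ pointwise, and $\sigma_I$ has total mass $\eta^{|I|}$. Therefore
$$\|\sigma_I\|_{\mathcal T}=\eta^{|I|}+2\sum_{\tau\in\mathcal T}\bar\phi_\tau\Big(\int f_\tau\,d\sigma_I\Big)_- .$$
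By (1), (11) and Lemma A.2,
$$\mathbb E\big[\mathbf 1_{\rm good}\|\sigma_I\|_{\mathcal T}\big]\le\eta^{|I|}+r2^{r+1}\big(2^\ell\zeta+2^{c+\ell}e^{Bd}p_0\big)\le2\eta^{|I|}.$$
The last inequality uses (8) and $\ell,r^2\le d$, which make the second term at most $\eta^r$.

Substituting into (9) and using Step 1,
$$\mathbb E\big[\mathbf 1_{\rm good}\|\Psi\|_{\mathcal T}\big]\le2K_0(er)^r(2\eta)^r\le2K_0e^{-r}.$$
With (7), this gives $nB\ge e^r/(12K_0)$ and proves the theorem. ∎

## Appendix C: Proof of Theorem 4.2

### C.1 Preliminaries

Let $X\sim\mathrm{Poisson}(t)$. The function in (2) has $g(0)=1$ and $|g(j)|\le\mathbb E(r-1)^X\le e^{rt}$. For $j\ge1$ and $J\sim\mathrm{Bin}(j,1/r)$,
$$\begin{aligned}\mathbb E\,g(J)&=(1-1/r)^j\,\mathbb E\sum_{i\le X}(-1)^i\binom ji\\&=(1-1/r)^j\,\mathbb E\,(-1)^X\binom{j-1}X=(1-1/r)^je^{-t}L_{j-1}(t),\end{aligned}$$
where $L_{j-1}$ is a Laguerre polynomial. These satisfy $|L_{j-1}(t)|\le e^{t/2}$ for $t\ge0$ (Abramowitz and Stegun, 1964, 22.14.12). Hence, for every $j\ge0$,
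$$|\mathbb E\,g(J)-\mathbf 1\{j=0\}|\le e^{-t/2}.\tag{12}$$

### C.2 Main Proof

Put $\beta=\alpha/(100RCd)$ and $t=2\log(1/\beta)$. Use the cutoff $M=\lceil6C/r+3rt\rceil$, and round rows to Euclidean accuracy $\beta$. The download is $O(Md\Lambda)$, as claimed. Since $|Y|\le V$, each value of the returned sign has probability between $(1\pm\tanh(\varepsilon/2))/2$. This gives $\varepsilon$-LDP.

The estimate of $p_W(k\mid z)$ has three sources of bias, each at most $\beta$.

- *Rounding.* Logits change by at most $\beta$, so the softmax probability changes by at most $\beta$.
- *Extrapolation.* Condition on Gumbel variables for all classes, and suppose $j$ classes beat $k$. Without the cutoff, $J\sim\mathrm{Bin}(j,1/r)$, so (12) applies.
- *Cutoff.* Since $M\ge6\,\mathbb E|T|$, the Chernoff bound gives $\Pr[|T|\ge M]\le2^{-M}$. The bias is at most $e^{rt}2^{-M}\le\beta$.

The server's gradient estimate thus has bias at most $3\beta$ per entry and norm $V'=CdV/\tanh(\varepsilon/2)$. The set $\mathcal W_R$ has Euclidean diameter $2R\sqrt C$ and entrywise $\ell_1$ diameter at most $2RC\sqrt d$. The standard bound for averaged projected SGD on a convex function gives expected excess loss at most
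$$\frac{2R\sqrt C\,V'}{\sqrt n}+6\beta RC\sqrt d .$$
This is at most $\alpha/3$ for some $n=e^{O(r\Lambda)}/\varepsilon^2$. The excess loss is nonnegative, so Markov's inequality finishes the proof. ∎

## Appendix D: Proof of Theorem 4.3

### D.1 Preliminaries

The following lemma separates what is known about $A$ into a fixed part of small norm and an unpredictable remainder.

**Lemma D.1.** *Let $E\subseteq\mathbb R^{D\times m}$ have Gaussian measure at least $e^{-h}$. Let $\beta\in(0,1]$ with $\beta^2D\ge100$. There are an orthogonal projection $\Pi$, a matrix $M$ with $\|M\|_F^2\le32h/\beta^2$, and a distribution $\mathcal Q$ on $E$ with $A\Pi=M$ almost surely, such that for all $\xi\in\mathbb R^m$ and $y\in\mathbb R^D$,*
$$\Pr_{\mathcal Q}\Big[|y\cdot(A-M)\xi|>\beta\sqrt D\|y\|\|\xi\|\ \text{ or }\ \|(A-M)\xi\|>2\sqrt D\|\xi\|\Big]\le e^{-\beta^2D/8}.\tag{13}$$

*Proof.* For $M=M\Pi$ and a standard Gaussian matrix $G$, let $q(\Pi,M)=\Pr[M+G(I-\Pi)\in E]$. Let $\mathcal Q$ be the law of $M+G(I-\Pi)$ conditioned on this event. Starting from $\Pi=0$ and $M=0$, we maintain
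$$q(\Pi,M)\ge\exp\big(-h+\beta^2\|M\|_F^2/32\big).$$

Suppose (13) fails. Since $A-M=A(I-\Pi)$, it fails for a unit $\xi\in\ker\Pi$ and a unit $y$. The set
$$\Omega=\{g:|y\cdot g|>\beta\sqrt D\text{ or }\|g\|>2\sqrt D\}$$
has $\gamma(\Omega)\le3e^{-\beta^2D/2}$. By Cauchy–Schwarz,
$$\int_\Omega e^{\beta^2\|g\|^2/32}d\gamma\le\sqrt3\,e^{-\beta^2D/4}(1-\beta^2/8)^{-D/4}\le e^{-\beta^2D/8}.$$
The failure of (13) says that
$$\int_\Omega q(\Pi+\xi\xi^\top,M+g\xi^\top)\,d\gamma(g)>e^{-\beta^2D/8}q(\Pi,M).$$
So some $g$ satisfies $q(\Pi+\xi\xi^\top,M+g\xi^\top)\ge e^{\beta^2\|g\|^2/32}q(\Pi,M)$. Moving to this pair preserves the invariant, because $M\xi=0$.

The rank of $\Pi$ increases at each step, so the process stops. The norm bound follows from $q\le1$. ∎

### D.2 Main Proof

Let $r$ be the integer part of the exponent in Theorem 4.3, so that (3) holds. Put $h=\kappa_1Dm/(r\lambda^6)$, where $\kappa_1$ is a small absolute constant chosen before $\kappa$. We claim that for every $f:\mathbb R^D\to[0,1]$ and $r\le t\le N$,
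$$\Pr\Big[A\text{ is good and }\Big|\int f\,d\Delta^t\mu_0\Big|>\eta^t\Big]\le2e^{-h}.\tag{14}$$

Suppose not. Then the integral has one sign, and magnitude above $\eta^t$, on a set $E$ of good matrices of measure at least $e^{-h}$. Apply Lemma D.1 with $\beta=\lambda^{-2}$.

Further condition $\mathcal Q$ on the event that $\|(A-M)\xi\|\le2\sqrt D\|\xi\|$ for all $\xi\in\{-1,0,1\}^m$ with at most $N$ nonzero entries. Its complement has probability at most $(2m+1)^Ne^{-D/(8\lambda^4)}\le1/2$. So (13) still holds with its right side doubled. We obtain a contradiction by proving
$$\|\mathbb E_{\mathcal Q}\Delta^t\mu_0\|_1\le\eta^t,\tag{15}$$
where $\|\cdot\|_1$ is the total mass of the absolute value.

**Step 1: classifying the factors.** By (5), $\Delta^t\mu_0$ is the average of $\gamma\prod_{i=1}^t(\delta_{v_i}-\delta)$, where $v_i=\rho s_ia_{k_i}$, the signs $s_i$ are uniform, and the indices are distinct. Fix the signs. At the cost of a factor at most $2^t$, take the $k_i$ independent and uniform and insert the indicator that they are distinct.

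Write $v_i=\bar v_i+\tilde v_i$ according to $A=M+(A-M)$. The part $\bar v_i$ does not depend on $A$. Both $A$ and $M=A\Pi$ have operator norm at most $4\sqrt m$. So for each fixed $u$,
$$\mathbb E_{k_i}(v_i\cdot u)^2\le16\rho^2\|u\|^2,\qquad\mathbb E_{k_i}(\bar v_i\cdot u)^2\le16\rho^2\|u\|^2.\tag{16}$$

Classify the positions in increasing order. Position $i$ is:

- *heavy* if $\|\bar v_i\|>1$;
- *colliding* if it is not heavy and $\sum|\bar v_i\cdot\bar v_j|>1$, where the sum is over earlier free positions $j$;
- *free* otherwise.

Given the earlier indices, Markov's inequality and (16) bound the probabilities of the first two types by
$$p_1=\rho^2\|M\|_F^2/m\le32\kappa_1/r,\qquad p_2=16\rho^2N^2 .$$

Fix a partition $(H,X,J)$ of $[t]$. Let $\mathcal K$ be the set of distinct tuples whose heavy, colliding and free positions are $H$, $X$ and $J$.

For a tuple in $\mathcal K$, call $u=\bar u+\tilde u$ *admissible* if $\bar u$ is a combination of the free $\bar v_i$ and $\tilde u$ is a combination of the $\tilde v_i$, both with coefficients in $\{-1,0,1\}$. By the definition of free positions and our conditioning,
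$$\|\bar u\|\le\sqrt{3t},\qquad\|\tilde u\|\le2\lambda\sqrt t,\qquad\|u\|\le4\lambda\sqrt t.\tag{17}$$

**Step 2: a second moment bound.** Fix the indices $k_H,k_X$ and expand their factors over subsets $I\subseteq H\cup X$. A subscript $I$ on a vector denotes a sum over $I$. Translation by the fixed vector $\bar v_I$ does not affect $\|\cdot\|_1$. It remains to bound
$$\omega=\mathbb E_{\mathcal Q}\mathbb E_{k_J}\Big[\mathbf 1_{\mathcal K}\,\delta_{\tilde v_I}\,\gamma\prod_{i\in J}(\delta_{v_i}-\delta)\Big].$$

We use $\|\omega\|_1\le\|d\omega/d\gamma\|_{L^2(\gamma)}$. The densities of $\delta_u\gamma$ and $\delta_{u'}\gamma$ have inner product $e^{u\cdot u'}$ in $L^2(\gamma)$. Take an independent copy $(A',k'_J)$ and expand its product. This gives
$$\|\omega\|_1^2\le\mathbb E_{A',k_J'}\mathbf 1_{\mathcal K}(k')\sum_{J'\subseteq J}\mathbb E_{A,k_J}\Big[\mathbf 1_{\mathcal K}(k)\,e^{\tilde v_I\cdot u'}\prod_{i\in J}|e^{v_i\cdot u'}-1|\Big],\tag{18}$$
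where $u'=\tilde v'_I+v'_{J'}$ is admissible for the copy.

Fix $k,k'\in\mathcal K$ and let $\Theta=|\tilde v_I\cdot u'|+\sum_{i\in J}|v_i\cdot u'|$. This is the maximum of $u\cdot u'$ over at most $2^t$ admissible vectors $u$. By (17), $\Theta\le16\lambda^2t$ always.

For a sharper bound, write
$$u\cdot u'=\bar u\cdot\bar u'+\bar u\cdot\tilde u'+\tilde u\cdot u' .$$
The first term is at most $3t$. Apply (13) to $A'$ for the second term, and to $A$ given $A'$ for the third. Outside the exceptional events, these terms are at most $2t$ and $4t$. Thus $\Theta\le9t$ except with probability $2^{t+2}e^{-D/(8\lambda^4)}$.

Put $p_3=16\lambda^2r/\sqrt D$, so that $e^{-\lambda}\le p_3\le1$. We bound the inner expectation in (18) in two parts.

- When $\Theta\le9t$, the inequality $|e^x-1|\le|x|e^{|x|}$ bounds the bracket by $e^{9t}\prod_{i\in J}|v_i\cdot u'|$. By (16) and (17), its average over $k_J$ is at most $e^{9t}p_3^{|J|}$.
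- When $\Theta>9t$, the bracket is at most $e^\Theta$. By (3), the contribution is at most $2^{t+2}\exp(16\lambda^2t-D/(8\lambda^4))\le p_3^t$.

Therefore
$$\|\omega\|_1^2\le2^{t+1}e^{9t}p_3^{|J|}\Pr[\mathcal K\mid k_H,k_X].$$

**Step 3: summing over the types.** The probability $\Pr[\mathcal K\mid k_H]$ is at most $p_2^{|X|}$, and it vanishes unless every index in $k_H$ is heavy. Jensen's inequality in $k_X$ gives
$$\mathbb E_{k_H,k_X}\sqrt{\Pr[\mathcal K\mid k_H,k_X]}\le p_1^{|H|}p_2^{|X|/2}.$$
Sum over the at most $2^t$ sets $I$ and over the partitions $(H,X,J)$, and restore the factor $2^t$ from Step 1. We obtain
$$\|\mathbb E_{\mathcal Q}\Delta^t\mu_0\|_1\le\big(800(p_1+\sqrt{p_2}+\sqrt{p_3})\big)^t .$$
By (3), $rp_1\le32\kappa_1$, $r\sqrt{p_2}=O(\kappa^3)$ and $r\sqrt{p_3}=O(\kappa^{3/2})$. For small constants the right side is at most $\eta^t$. This proves (15), and hence (14).

**Step 4: conclusion.** The choice of $r$ gives $h\ge3(c+Bd)$ when $\kappa$ is small relative to $\kappa_1$. Also $N\log(2/\eta)+1\le d$. Use $\|\Delta^t\mu_0\|_1\le2^t$ on the event in (14), and apply (1) and Lemma A.2:
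$$\mathbb E\big[\mathbf 1_{\rm good}\|\Delta^t\mu_0\|_{\mathcal T}\big]\le2^\ell\eta^t+2^{c+\ell}e^{Bd}\,2^{t+1}e^{-h}\le2^{\ell+1}\eta^t .$$

Finally, $\mu_j=\sum_t\binom jt\Delta^t\mu_0$, and $\psi$ annihilates the terms with $t<r$. For $t\ge r$ we have $\binom Nt\le(er)^t$. Hence
$$\mathbb E\big[\mathbf 1_{\rm good}\|\Psi\|_{\mathcal T}\big]\le2^{\ell+1}K_0\sum_{t\ge r}(e/100)^t\le2^{\ell+1}K_0e^{-r}.$$
With (7), this gives $nB\ge2^{-\ell}e^r/(12K_0)$ and proves the theorem. ∎
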